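# An Elementary Convergence Proof for Basis Adaptation Derivative Estimates in Optimal Stopping

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the convergence theorem of Yu and Bertsekas for LSTD and LSPE estimates of the derivative of an approximate stopping cost with respect to basis function parameters. The setting is a discounted problem on a finite irreducible Markov chain, with a differentiable basis of full rank and a convergent estimate of the cost itself. One argument covers both the original problem, at parameters without ties between stopping and continuing, and the smoothed problem. It uses no implicit function theorem, martingales, or stochastic approximation theory. For aperiodic chains, all deterministic Robbins–Monro stepsizes are allowed. For periodic chains, the published statement needs a further stepsize condition, which all nonincreasing stepsizes meet. We prove the theorem under this condition and show that the condition is necessary.**

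## I. Overview

We consider an optimal stopping problem whose cost is approximated by a vector $x^*(\theta)=\Phi(\theta)r^*(\theta)$ that solves a projected Bellman equation. The columns of $\Phi(\theta)$ are basis functions, and tuning them by a gradient method requires the derivatives of $r^*$ and $x^*$ with respect to $\theta$. Extending the policy evaluation method of Menache, Mannor, and Shimkin [2], Yu and Bertsekas [1] estimate these derivatives from one simulated trajectory. Their main result is that the estimates converge with probability 1 (w.p.1). It is stated for the original problem in [1, Prop. 1] and for a smoothed problem in [1, Prop. 2].

The argument in [1] applies the implicit function theorem, differentiates the projection matrix, and reduces the resulting equation to low dimension. It then sketches why the simulated coefficients converge. The original problem is handled through the eventual identification of the stopping set, and the smoothed problem through ODE results for stochastic approximation with Markov noise [4, Chaps. 2 and 6]. Finally, it appeals to the convergence of the least squares methods LSTD and LSPE.

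Our proof rests on three observations.

- The derivative formula follows at once from the residual error bound for a contraction.
- The algorithm averages the partial derivatives of a single function, the temporal difference increment. The projection therefore never has to be differentiated.
- The only probabilistic statement needed concerns a scalar running average. It can be proved by expanding first the square and then the cube of that average.

We know of no other proof of the two propositions. Di Castro and Mannor [6] analyze different basis adaptation algorithms by multiple-time-scale methods. Derivatives of fixed points of nonsmooth contractions are studied in [7] for deterministic iterations, and in [8] also with independent samples. The aperiodic case of our averaging lemma is contained in general results on linear stochastic approximation, such as that of Kara [9], whose proof uses a Poisson equation, stopping times, and martingale convergence.

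The individual devices have earlier sources. The contraction property is due to Tsitsiklis and Van Roy [3], and Lemma 2 is a pointwise form of the classical uniform contraction principle [10]. Differentiating in the low-dimensional coordinates is the approach of [2] in the linear case. The last step for LSPE is the perturbation argument of [5]. The proof of Lemma 1 is in the spirit of the second-moment strong laws of [11], [12]. Its cubic step is a discrete form of the argument that a square integrable function with bounded derivative tends to zero; see Tao [13] and the discussion in [14].

Section II gives the error bound and the averaging lemma, and Section III proves the theorem. Section IV, on which that proof does not depend, examines the stepsize condition and the parameters at which ties occur.

## II. Two Preliminaries: Contraction and Averaging

Let $P=(p_{i\ell})$ be an irreducible transition matrix on $\{1,\ldots,n\}$, with period $d$ and invariant distribution $\xi$. Let $(i_0,i_1,\ldots)$ be a trajectory with any initial distribution. A prime denotes transposition and $|\cdot|$ the Euclidean norm. We write $\Xi=\operatorname{diag}(\xi)$ and $\|x\|_\xi^2=x'\Xi x$. For a function $u$ of a transition, we put

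$$E_\xi[u]=\sum_{i,\ell}\xi_i\,p_{i\ell}\,u(i,\ell).$$

Given transition costs $g(i,\ell)$ and a discount factor $\alpha\in(0,1)$, define

$$T(x)=g+\alpha Pf(x),\qquad f(x)=\big(f_1(x_1),\ldots,f_n(x_n)\big),$$

where $g_i=\sum_\ell p_{i\ell}\,g(i,\ell)$. We assume throughout that each $f_i:\Re\to\Re$ is nonexpansive. The stopping problem with stopping costs $c_i$ has $f_i(y)=\min\{c_i,y\}$.

As in [1], $\Phi(\theta)$ is an $n\times s$ matrix with linearly independent columns, differentiable on an open set $\Theta\subset\Re^k$. Its $i$th row is $\phi(i)'$. We often suppress the argument $\theta$.

### A. An Error Bound for the Projected Equation

Let $B=\Phi'\Xi\Phi$, so that $\Pi=\Phi B^{-1}\Phi'\Xi$ is the orthogonal projection on the range of $\Phi$ for the norm $\|\cdot\|_\xi$. By Jensen's inequality and invariance,

$$\|Px\|_\xi^2\le\sum_{i,\ell}\xi_i\,p_{i\ell}\,x_\ell^2=\|x\|_\xi^2 .$$

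Since $f$ and $\Pi$ are also nonexpansive in this norm, $\Pi T$ is a contraction of modulus $\alpha$. We denote its fixed point by $x^*(\theta)=\Phi(\theta)r^*(\theta)$.

The temporal difference increment and its mean are

$$h(i,\ell;r,\theta)=\phi(i)\Big(g(i,\ell)+\alpha f_\ell\big(\phi(\ell)'r\big)-\phi(i)'r\Big),\tag{1}$$

$$H(r,\theta)=E_\xi[h]=\Phi'\Xi\big(T(\Phi r)-\Phi r\big).$$

Because $\Phi\big(r+B^{-1}H(r,\theta)\big)=\Pi T(\Phi r)$, the mapping

$$r\mapsto r+B^{-1}H(r,\theta)\tag{2}$$

is a contraction of modulus $\alpha$ in the norm $\|r\|_\theta=\|\Phi r\|_\xi$, with fixed point $r^*$. Hence $H(r^*,\theta)=0$, and the triangle inequality gives

$$\|r-r^*\|_\theta\le\|B^{-1}H(r,\theta)\|_\theta+\alpha\|r-r^*\|_\theta .$$

Let $\lambda(\theta)$ be the smallest eigenvalue of $B$, which is positive and continuous in $\theta$. Since $\|r\|_\theta^2=r'Br$, we obtain

$$|r-r^*(\theta)|\le\frac{|H(r,\theta)|}{(1-\alpha)\lambda(\theta)},\qquad r\in\Re^s,\ \theta\in\Theta.\tag{3}$$

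### B. Running Averages along the Chain

As in [1], the stepsizes $\gamma_t$ are positive and deterministic, with

$$\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^2<\infty.\tag{4}$$

A *running average* of a sequence $z_t$ is any solution of

$$\bar z_t=(1-\gamma_t)\bar z_{t-1}+\gamma_tz_t .$$

Two solutions differ by a multiple of $\prod_{m}(1-\gamma_m)$, which tends to zero. So the initial value and the starting time do not affect limits. Also, $z_t\to0$ implies $\bar z_t\to0$: if we restart from zero at a time after which $\gamma_t\le1$ and $|z_t|\le\epsilon$, then $|\bar z_t|$ never exceeds $\epsilon$.

We require the stepsizes to weight the $d$ phases of the chain equally.

**Condition (S).** The running averages of every real sequence $a_t$ with $a_{t+d}=a_t$ converge to $(a_0+\cdots+a_{d-1})/d$.

For an aperiodic chain, this is no restriction. Section IV-A shows that nonincreasing stepsizes satisfy it for every $d$, and that the theorem fails without it.

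We use one standard fact about finite chains. The states split into $d$ classes of $\xi$-mass $1/d$, which are visited cyclically. There are $K<\infty$ and $\rho\in(0,1)$ such that, for all $i$ and $m\ge0$, row $i$ of $P^m$ is within total variation distance $K\rho^m$ of $\xi$ conditioned on the class reached from $i$ in $m$ steps. This is the convergence theorem [15, Thm. 4.9], applied to $P^d$ on each class.

**Lemma 1.** *Under (4) and (S), for every function $u$, the running averages of $u(i_t,i_{t+1})$ converge to $E_\xi[u]$ w.p.1.*

*Proof:* By linearity we may take $u$ scalar, with values in $[0,1]$. Condition on $i_0$, so that the class $\mathcal C_t$ containing $i_t$ is deterministic. Put

$$a_t=d\sum_{i\in\mathcal C_t}\sum_\ell\xi_i\,p_{i\ell}\,u(i,\ell),\qquad z_t=u(i_t,i_{t+1})-a_t .$$

By (S), $\bar a_t\to E_\xi[u]$, so we must show that $e_t=\bar z_t\to0$. We have $|z_t|\le1$, and conditioning on $i_0,\ldots,i_{m+1}$ gives $|E[z_mz_t]|\le K\rho^{t-m-1}$ for $m<t$.

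Start $e_t$ from zero at a time after which $\gamma_t\le1$, and let all sums begin there. Then $|e_t|\le1$ and $|e_t-e_{t-1}|\le2\gamma_t$. Moreover, $e_{t-1}$ is a combination of the $z_m$, $m<t$, with deterministic weights in $[0,\gamma_m]$. Using $2\gamma_m\gamma_t\le\gamma_m^2+\gamma_t^2$, we get

$$\sum_t\gamma_t\big|E[e_{t-1}z_t]\big|\le K\sum_{t}\sum_{m<t}\gamma_m\gamma_t\,\rho^{t-m-1}\le\frac{K}{1-\rho}\sum_t\gamma_t^2<\infty .$$

Squaring $e_t=e_{t-1}+\gamma_t(z_t-e_{t-1})$ gives

$$2\gamma_te_{t-1}^2\le e_{t-1}^2-e_t^2+2\gamma_te_{t-1}z_t+4\gamma_t^2 .$$

Taking expectations and summing shows that $\sum_t\gamma_te_{t-1}^2$ has finite expectation, so

$$\sum_t\gamma_te_{t-1}^2<\infty\quad\text{w.p.1}.\tag{5}$$

Taylor's formula for the cube on $[-1,1]$ gives

$$|e_t^3-e_{t-1}^3|\le6\gamma_te_{t-1}^2+12\gamma_t^2 .$$

The right side is summable w.p.1, so $e_t^3$ converges, and therefore so does $e_t$. The limit is zero by (5) and $\sum_t\gamma_t=\infty$. ■

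## III. TD and Optimal Stopping: Convergence of the Derivative Estimates

Fix $\theta\in\Theta$ and $j\in\{1,\ldots,k\}$. A dot denotes $\partial/\partial\theta_j$. Unless another argument is shown, $r^*$ and $x^*$ are evaluated at $\theta$.

### A. The Derivative Formula

**Lemma 2.** *Suppose that each $f_i$ is differentiable at $x_i^*$, and let $M=\nabla_rH(r^*,\theta)$. Then $M$ is invertible, $r^*$ is differentiable at $\theta$, and*

$$\|I+B^{-1}M\|_\theta\le\alpha,\qquad M\dot r^*+\frac{\partial H}{\partial\theta_j}(r^*,\theta)=0.\tag{6}$$

*Proof:* By the chain rule, $H$ is differentiable at $(r^*,\theta)$. The matrix $I+B^{-1}M$ is the Jacobian at $r^*$ of the contraction (2). Its norm is therefore at most $\alpha<1$, and $M$ is invertible.

Let $W=-M^{-1}\nabla_\theta H(r^*,\theta)$. Then $H(r^*+Wv,\theta+v)=o(|v|)$. The bound (3), applied at $\theta+v$, gives $r^*(\theta+v)=r^*+Wv+o(|v|)$. ■

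### B. Estimation by Simulation

**Example 1** (the algorithms of [1]). For a transition $(i,\ell)$ and a vector $r$, put $y=\phi(\ell)'r$. Let $\kappa$ be the derivative of $f_\ell$ at $y$, or $0$ if there is none. Define

$$
\begin{aligned}
\tilde B&=\phi(i)\phi(i)',\\
\tilde M&=\phi(i)\big(\alpha\kappa\phi(\ell)-\phi(i)\big)',\\
\tilde N&=\dot\phi(i)\big(\alpha\kappa\phi(\ell)-\phi(i)\big)'+\phi(i)\big(\alpha\kappa\dot\phi(\ell)-\dot\phi(i)\big)',\\
\tilde b&=\dot\phi(i)\big(g(i,\ell)+\alpha f_\ell(y)-\alpha\kappa y\big).
\end{aligned}\tag{7}
$$

Given estimates $r_{0,t}$ of $r^*$, let $B_t,M_t,N_t,b_t$ be running averages of these four quantities, evaluated at $(i,\ell,r)=(i_t,i_{t+1},r_{0,t})$. The LSTD estimate of $\dot r^*$ is

$$r_{j,t+1}=-M_t^{-1}\big(b_t+N_tr_{0,t}\big).\tag{8}$$

The LSPE estimate, with a constant $\gamma\in\big(0,\frac2{1+\alpha}\big)$, is

$$r_{j,t+1}=r_{j,t}+\gamma B_t^{-1}\big(M_tr_{j,t}+b_t+N_tr_{0,t}\big).\tag{9}$$

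Initial values are arbitrary, as is $r_{j,t+1}$ whenever the required inverse does not exist. In the notation of [1], our $B_t$, $M_t$, $N_t$, $b_t$ are $B_{0,t}$, $M^s_{0,t}$, $M^s_{j,t}$, $b_{j,t}+b^s_{j,t}$, respectively. □

**Proposition 1.** *Assume (4) and (S). Suppose that each $f_i$ is continuously differentiable near $x_i^*$, and that $r_{0,t}\to r^*$ w.p.1. Then $r^*$ and $x^*$ are differentiable at $\theta$, and for both (8) and (9), w.p.1,*

$$r_{j,t}\to\frac{\partial r^*}{\partial\theta_j},\qquad\frac{\partial\Phi}{\partial\theta_j}r_{0,t}+\Phi r_{j,t}\to\frac{\partial x^*}{\partial\theta_j}.$$

*Proof:* Differentiability follows from Lemma 2. Applying the product rule to (1) at $r=r^*$ gives

$$\nabla_rh=\tilde M,\qquad\frac{\partial h}{\partial\theta_j}=\tilde b+\tilde Nr^*,\tag{10}$$

because the terms $\pm\alpha\kappa y\dot\phi(i)$ cancel in the last sum.

Each quantity in (7) is continuous in $r$ at $r^*$, and there are finitely many transitions. Replacing $r_{0,t}$ by $r^*$ therefore changes the samples, and hence their running averages, by terms that tend to zero. By Lemma 1 and (10), w.p.1,

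$$B_t\to B,\qquad M_t\to M,\qquad b_t+N_tr_{0,t}\to\frac{\partial H}{\partial\theta_j}(r^*,\theta).$$

Fix a sample path on which these limits hold and $r_{0,t}\to r^*$. Then $B_t$ and $M_t$ are eventually invertible, and by (6),

$$\eta_t=M_t\dot r^*+b_t+N_tr_{0,t}\to0 .$$

Let $\Delta_t=r_{j,t}-\dot r^*$. For LSTD, $\Delta_{t+1}=-M_t^{-1}\eta_t\to0$. For LSPE,

$$\Delta_{t+1}=(I+\gamma B_t^{-1}M_t)\Delta_t+\gamma B_t^{-1}\eta_t .$$

The matrix multiplying $\Delta_t$ tends to $(1-\gamma)I+\gamma(I+B^{-1}M)$, whose norm is at most $|1-\gamma|+\gamma\alpha<1$ by (6). Thus $\|\Delta_{t+1}\|_\theta\le q\|\Delta_t\|_\theta+o(1)$ for some $q<1$ and all large $t$, which again gives $\Delta_t\to0$.

The second limit follows from $\dot x^*=\dot\Phi r^*+\Phi\dot r^*$. ■

### C. The Original and the Smoothed Problem

**Example 2.** Let $f_i(y)=\min\{c_i,y\}$, and let $\delta[\cdot]$ denote an indicator. Then $\kappa=\delta[y<c_\ell]$ and $f_\ell(y)-\kappa y=(1-\kappa)c_\ell$, so Example 1 becomes [1, Example 5]. The function $f_i$ is affine near $x_i^*$ when $x_i^*\ne c_i$. This is the hypothesis made for all $i$ in [1, Prop. 1], whose conclusion thus follows from Proposition 1. □

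**Example 3.** For $\epsilon>0$, the smoothing in [1, Eqs. (30), (32)] can be written as

$$f_i(y)=\min\{c_i,y\}-\epsilon\,e^{-|y-c_i|/(2\epsilon)} .$$

Its derivative is $1-\frac12e^{(y-c_i)/(2\epsilon)}$ for $y\le c_i$, and $\frac12e^{-(y-c_i)/(2\epsilon)}$ for $y\ge c_i$. This derivative is continuous and lies in $(0,1)$. Example 1 now becomes [1, Example 7], and Proposition 1 gives the conclusion of [1, Prop. 2] at every $\theta$. □

## IV. Two Boundary Cases: Periodic Chains and Ties

### A. The Stepsize Condition

The hypotheses printed in [1] include irreducibility and (4), but neither aperiodicity nor (S). We show that (S) excludes only those combinations of chain and stepsizes for which the printed statements are false.

**Proposition 2.** *Let the stepsizes satisfy (4).*

*(a) If $\sum_t|\gamma_{t+1}-\gamma_t|<\infty$, in particular if $\gamma_t$ is nonincreasing, then (S) holds.*

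*(b) Suppose that (S) fails for $P$. For any initial state, and in both Examples 2 and 3, there are costs, a basis, and estimates $r_{0,t}$ satisfying the other hypotheses of Proposition 1 for which neither (8) nor (9) converges to $\dot r^*$.*

*Proof:* We first note that

$$\sum_t\gamma_tz_t\ \text{ converges}\quad\Longrightarrow\quad\bar z_t\to0.\tag{11}$$

Indeed, the tails $R_t=\sum_{m>t}\gamma_mz_m$ tend to zero, and $\bar z_t+R_t$ is a running average of the sequence $R_{t-1}$.

(a) A periodic sequence $a_t$ with mean zero has bounded partial sums. Summation by parts shows that $\sum_t\gamma_ta_t$ converges, and (11) applies. The general case follows by adding a constant.

(b) Take $s=k=1$, $\Theta=(0,\infty)$, $\phi(i)=\theta$, and $c_i=1$ for all $i$. All the $f_i$ then coincide and are smooth near $0$. For a cyclic class $\mathcal C$, set

$$g(i,\ell)=\delta[i\in\mathcal C]-\tfrac1d-\alpha f_1(0).$$

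Then $H(0,\theta)=0$ for every $\theta$, so $r^*\equiv0$.

Run the algorithms at $\theta=1$ with $r_{0,t}=0$. The samples $\tilde B$ and $\tilde M$ are nonzero constants, so in either algorithm $r_{1,t}\to0$ forces $b_t\to0$. Here $b_t$ is a running average of $\delta[i_t\in\mathcal C]-1/d$. Given $i_0$, the $d$ sequences $\delta[i_t\in\mathcal C]$ are deterministic and span the sequences of period $d$. Since (S) fails, $b_t\not\to0$ for at least one $\mathcal C$. ■

**Example 4.** Let the chain alternate between two states, and take $\gamma_t=(2+(-1)^t)/(t+3)$, which satisfies (4). Since

$$\gamma_t\big((-1)^t-\tfrac12\big)=\frac{3(-1)^t}{2(t+3)},$$

Eq. (11) shows that the running averages of $(-1)^t$ tend to $\frac12$. Use the preceding construction with $f_i(y)=\min\{1,y\}$ and $i_0\in\mathcal C$. Then $b_t\to\frac14$ and $M_t\to\alpha-1$. The LSTD estimate converges to $1/(4(1-\alpha))$, although the derivative is $0$. □

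### B. Semidifferentiability at Ties

It is also stated in [1, Sec. III-B], with the proof deferred to an online appendix, that $x^*$ is semidifferentiable even when $x_i^*=c_i$ for some $i$. This means that for every $v$, the quotient $\big(x^*(\theta+\tau\tilde v)-x^*(\theta)\big)/\tau$ has a finite limit as $\tau\downarrow0$ and $\tilde v\to v$. The bound (3) proves this as well.

**Proposition 3.** *If each $f_i$ has left and right derivatives at $x_i^*$, then $x^*$ is semidifferentiable at $\theta$.*

*Proof:* Let $\hat f(y)=\lim_{\tau\downarrow0}\big(f(x^*+\tau y)-f(x^*)\big)/\tau$. As a limit of nonexpansive mappings, $\hat f$ is nonexpansive in $\|\cdot\|_\xi$. Fix $v$ and put $\Psi=\sum_mv_m\,\partial\Phi/\partial\theta_m$. For each $w\in\Re^s$,

$$\Phi(\theta+\tau\tilde v)(r^*+\tau w)=x^*+\tau(\Psi r^*+\Phi w)+o(\tau).$$

Since $f$ is Lipschitz and $H(r^*,\theta)=0$, it follows that $H(r^*+\tau w,\theta+\tau\tilde v)=\tau\hat H(w)+o(\tau)$, where

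$$\hat H(w)=\Psi'\Xi\big(T(x^*)-x^*\big)+\Phi'\Xi\big(\alpha P\hat f(\Psi r^*+\Phi w)-\Psi r^*-\Phi w\big).$$

Up to a constant vector, $\Phi\big(w+B^{-1}\hat H(w)\big)$ equals $\alpha\Pi P\hat f(\Psi r^*+\Phi w)$. So $w\mapsto w+B^{-1}\hat H(w)$ is a contraction in $\|\cdot\|_\theta$, and $\hat H$ has a unique zero $w$. For this $w$, (3) gives $r^*(\theta+\tau\tilde v)=r^*+\tau w+o(\tau)$. The required limit is therefore $\Psi r^*+\Phi w$. ■

## V. Discussion

The whole convergence proof consists of the bound (3), Lemmas 1 and 2, and the proof of Proposition 1. Beyond calculus, linear algebra, and elementary probability, it uses only the contraction mapping theorem and the geometric convergence of finite Markov chains. The sketches in [1] take fewer printed lines because they delegate the averaging and the final iteration to other results. Here those steps are proved in full, the two cases are merged, and the calculation with the projection matrix is replaced by the product rule (10).

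Like the propositions of [1], the result concerns estimation at a fixed $\theta$, given a convergent sequence $r_{0,t}$. It does not address the outer iteration that updates $\theta$, or the estimation by simulation of the semiderivatives in Proposition 3.
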